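# Importance Sampling of Word Patterns at a Cost Independent of the Sequence Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**The p-value $p$ of observing $c$ non-overlapping words of a pattern among $n$ letters can be simulated by inserting words from a word bank. For fixed $c$ this is known to require $p^{-o(1)}$ simulated sequences, under suitable conditions. We give non-asymptotic bounds that allow $c$ to grow. Let the background be a Markov chain with positive transition probabilities, let the words have length at most $\ell$, and let the bank be within a known factor $\kappa$ of the ideal one. Assume $n\ge2c\ell$, or $n\ge c\ell$ for words of equal length. If $p\ge p_0$, then relative accuracy $\epsilon$ is attained with probability $3/4$ using of order $\kappa\ell c\min\{c,\log(e/p_0)\}/\epsilon^2$ operations on single words, up to a logarithmic factor that is absent for sufficiently rare words. Neither this bound nor our bound on the remaining arithmetic involves $n$. For long words and small $\epsilon$ and $p_0$, a matching worst-case lower bound holds for all methods that know the pattern only through the bank and through word tests. The results apply to inverted repeats, position specific weight matrices and co-occurring motifs.**

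## 1. INTRODUCTION

Whether a motif is over-represented in a DNA or protein sequence is judged from the p-value $p=P\{N\ge c\}$, where $N$ counts non-overlapping occurrences among $n$ random letters. Exact recursions, such as those of Boeva et al. (2007) and Régnier et al. (2014), become expensive when the motif contains many words. Direct Monte Carlo needs of order $1/p$ sequences.

Chan, Zhang and Chen (2008) introduced two importance samplers, Algorithms A and B, which insert words from a bank into simulated sequences. Their main theoretical result, Lemma 1 of their Appendix D, concerns patterns indexed by $m$, with $c$ fixed. It assumes that $p$ is exponentially small in $m$, and that $\log n$, the word length and the inefficiency of the bank are subexponential. It concludes that $e^{o(m)}$ runs give any fixed relative error.

This leaves the size of the subexponential factor open. Moreover, each run generates $n$ letters, and $n$ may be exponential in $m$. The restriction to fixed $c$ also matters. For uniform independent bases, take the pattern $\{\mathtt A,\mathtt C\}$, bank probabilities $3/4$ and $1/4$, and $n=c$. Then $p=2^{-c}$, and one run of Algorithm B has relative second moment $(4/3)^c>p^{-0.41}$.

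Two general theories also bear on the problem. For $c=1$ the event is a union, to which Karp, Luby and Madras (1989) and Owen, Maximov and Chertkov (2019) apply. For larger $c$, if the event is described by a small automaton or grammar, one can use the approximate counting schemes of Arenas et al. (2021) and Meel and de Colnet (2026). The unbiased estimator of Vatsa and Eiers (2026) takes $O(n^2s^3/\epsilon^2)$ operations for an automaton with $s$ states, and $O(n^7s^2/\epsilon^2)$ for a grammar with $s$ rules. These costs grow with $n$.

We simulate instead the waiting times between words, and recombine them. The algorithms and results are given in Section 2. Theorem 1 bounds the number of runs, Theorem 2 bounds the total cost independently of $n$, and Theorem 3 shows that for long rare words of equal length this cost has the best possible order. Patterns of biological interest are treated in Section 3. The proofs are in the appendices.

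Several ingredients are borrowed: convolution and product-form estimators (Frees, 1986; Kuntz, Crucinio and Johansen, 2022), inverse binomial sampling (Haldane, 1945), rounding followed by rejection (Dyer, 2003), thinning (Lewis and Shedler, 1979) and a Bernoulli factory (Huber, 2016).

## 2. IMPORTANCE SAMPLING OF WAITING TIMES

### *2.1 Word counting*

Let $s_1s_2\cdots$ be a stationary Markov chain on a finite alphabet $\mathcal X$, with transition probabilities $\sigma(xy)>0$, stationary distribution $\pi$ and law $P_\pi$. Put $\alpha=\frac12\min\sigma(xy)$. The letter $C$ denotes constants that depend only on $\alpha$ and may change from line to line.

The pattern is a nonempty finite set $\mathcal V$ of words, with minimum length $\ell_0$ and maximum length $\ell$. Let $N$ be the maximum number of non-overlapping words of $\mathcal V$ in $s_1\cdots s_n$. Like Chan et al., we assume throughout that $n\ge c\ell$.

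There is a *hit* at $t$ if a word of $\mathcal V$ is a suffix of $s_1\cdots s_t$. Let $T$ be the position of the first hit, and let
$$\mu=P_\pi\{\text{hit at }\ell\},\qquad \eta=P_\pi\{T\le2\ell\},\qquad\text{so that }\ \alpha^\ell\le\mu\le\eta\le2\ell\mu .$$

We split each transition in two. The stochastic matrices
$$\sigma_1(x,y)=\frac{\sigma(xy)-\alpha}{1-|\mathcal X|\alpha},\qquad \sigma_2(y,z)=\alpha+(1-|\mathcal X|\alpha)\mathbf 1_{\{y=z\}}$$
have entries at least $\alpha$ and product $\sigma$. We can therefore generate an auxiliary letter $y_t$ from $\sigma_1(s_t,\cdot)$ and then $s_{t+1}$ from $\sigma_2(y_t,\cdot)$, starting with $y_0$ distributed as $\varpi=\pi\sigma_1$. Let $P_x$ be the law given $y_0=x$. For $x\in\mathcal X\cup\{\pi\}$ write
$$f_x(t,y)=P_x\{T=t,\ y_T=y\},\qquad F_x(h)=P_x\{T\le h\}.$$

The maximum in the definition of $N$ is attained by restarting the search after each first hit. Call $(x_0,t_1,x_1,\ldots,t_c,x_c)$ a *path* of *duration* $t_1+\cdots+t_c$. By the strong Markov property $p=p(n)$, where
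$$p(k)=\sum_{\text{paths of duration}\ \le k}\varpi(x_0)\prod_{j=1}^cf_{x_{j-1}}(t_j,x_j).\tag{2.1}$$

Our bounds involve
$$g=\Big\lfloor\frac{2(n-c\ell_0)}c\Big\rfloor,\qquad\Gamma=\Big(1+\frac g{n-c\ell+1}\Big)^{c/\alpha}.$$
Since $g\le2(n-c\ell)/c+2(\ell-\ell_0)$, we have
$$\Gamma\le e^{4/\alpha}\ \text{ if }n\ge c(2\ell-\ell_0),\qquad\Gamma\le(3\ell)^{c/\alpha}\ \text{ always}.\tag{2.2}$$
In particular $\Gamma\le C$ when all words have the same length.

### *2.2 Word banks and cost*

A draw from the bank returns $\mathbf v\in\mathcal V$ with probability $q(\mathbf v)$, together with the value $q(\mathbf v)$. With the remaining probability it returns a blank, which represents a discarded word. Write $P_\pi(\mathbf v)$ for the probability that the sequence begins with $\mathbf v$. We assume that numbers $b$ and $\kappa$ are known such that
$$q(\mathbf v)\ge bP_\pi(\mathbf v)\ \text{ for all }\mathbf v\in\mathcal V,\qquad b\mu\ge1/\kappa.\tag{2.3}$$
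Summing the first inequality gives $b\mu\le1$, so $\kappa\ge1$.

A *word operation* is a draw from the bank, the generation of at most $\ell$ background letters, or a *test*. A test reports the shortest word of $\mathcal V$, if there is one, at the end of a given string of length at most $\ell$. Each word operation may be accompanied by $C$ arithmetic steps. Real arithmetic, logarithms, integer parts and uniform variates have unit cost.

### *2.3 The estimators*

A *call* $(x,h)$, where $\ell\le h\le\infty$, performs independent trials under $P_x$ until one has $T\le h$. It returns the number of trials and the pair $(T,y_T)$ of the last trial. A call can always be executed by direct simulation, and Section 2.4 gives a faster method. Let
$$a=\lfloor n/c\rfloor-\ell_0+1,\qquad h_{-1}=0,\qquad h_i=\ell-1+2^ia\quad(i\ge0).$$

**ALGORITHM C** (one run). Independently for each $1\le j\le c$ and $x\in\mathcal X$:

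1. Select $i\ge0$ with probability $2^{-i-1}$.
2. Make three calls $(x,h_i)$. Let $M$ be their total number of trials and $(t,y)$ the last pair returned.
3. Record $(t,y)$ with weight $W=2^{i+2}(M-1)^{-1}\mathbf 1_{\{t>h_{i-1}\}}$.

**ALGORITHM D** (one run, for $p\ge e^{-c}$). Independently for each $j$ and $x$, make one call $(x,\infty)$ and record the pair returned with weight 1.

After $K$ independent runs, let $\widehat f_{j,x}(t,y)$ be $K^{-1}$ times the total weight recorded at $(t,y)$ for $(j,x)$. Give each path the *mass* $\varpi(x_0)\prod_j\widehat f_{j,x_{j-1}}(t_j,x_j)$, and let $S(k)$ be the total mass of the paths of duration at most $k$.

We estimate $S(n)$ without tabulating $n$ values. Put $w=\lfloor g/c\rfloor+1$. Call a path *admissible* if all $t_j\le n$ and
$$\sum_{j=1}^c\lfloor(t_j-\ell_0)/w\rfloor\le(n-c\ell_0)/w.\tag{2.4}$$
Compute the total mass $U$ of the admissible paths, and sample $J=\lceil4\Gamma/\epsilon^2\rceil$ of them independently in proportion to their masses. The estimate $\widehat p$ is $U$ times the fraction of sampled paths with duration at most $n$. If $U=0$, set $\widehat p=0$.

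The right side of (2.4) is less than $c^2/2$. A backward recursion in $j$ therefore computes $U$ with $Cc$ convolutions of length $O(c^2)$, and its tables allow a path to be sampled in $Cc^3$ steps. With fast convolution, the total is $C\{c^3\log(2c)+c^3J+cK\}$ arithmetic steps.

### *2.4 Executing a call by word insertion*

Suppose that $b\ge2/\alpha$, and that $L\ge2\ell$ is an integer with $P_x\{T<L\}\le1/4$.

**ALGORITHM E** (for the call $(x,h)$). Line up positions $1,\ldots,h$ of the first trial, then those of the second trial, and so on. Select each position independently with probability $2/(\alpha b)$, moving between selected positions by geometric jumps. At a selected position $t$, put $t'=\min(t,L)$ and carry out the steps below. When a step fails, move to the next selected position.

1. Draw $\mathbf v$ from the bank. Fail if it is a blank, is longer than $t'$, or has a proper suffix in $\mathcal V$. Otherwise continue with probability $bP_\pi(\mathbf v)/q(\mathbf v)$.
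2. Place $\mathbf v$ so that it ends at $t'$. Test positions $t'-1,t'-2,\ldots,1$ in turn, generating letters from the time-reversed chain as they are needed, and fail as soon as a hit is found. If none is found, continue with probability $\alpha\sigma_2(x,s_1)/\pi(s_1)$.
3. Continue with probability $1/(2P_x\{T\ge t'\})$, using the coin constructed in Appendix C. Then stop, and return the current trial number, $t$, and a letter drawn from $\sigma_1(s_{t'},\cdot)$.

Appendix C shows that this executes the call exactly if $h\le L$, and bounds the error otherwise.

### *2.5 Efficiency*

Let $0<\epsilon<1$ and ${\rm RE}=\sqrt{{\rm Var}(\widehat p)}/p$.

**Theorem 1.** *Let $n\ge c\ell$ and let the calls be executed exactly. Then $\widehat p$ is unbiased under both algorithms, and ${\rm RE}\le\epsilon$ in each of the following cases.*

*(a) Algorithm C is used with $K\ge C\Gamma c/\epsilon^2$.*

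*(b) $p\ge e^{-c}$ and Algorithm D is used with $K\ge C\Gamma\log(e/p)/\epsilon^2$.*

For $0\le p_0\le1$ put $\Lambda=\min\{c,\log(e/p_0)\}$. The choice $p_0=0$, for which $\Lambda=c$, requires no knowledge of $p$.

**Theorem 2.** *Let $n\ge c\ell$, assume (2.3), and put $Z=\Gamma c\ell/\epsilon$. Given $p_0$, there is an algorithm that uses at most*
$$C\,\Gamma\,(\kappa+\log Z)\,\frac{\ell c\Lambda}{\epsilon^2}\tag{2.5}$$
*word operations and $C\Gamma c^3\log(2c)/\epsilon^2$ further arithmetic steps, and whose output satisfies*
$$P\{|\widehat p-p|\le\epsilon p\}\ge3/4\tag{2.6}$$
*whenever $p\ge p_0$. If $b\ge CZ^2$, the term $\log Z$ can be omitted.*

**Theorem 3.** *Let the letters be independent and uniform on four bases. There is an absolute constant $C$ with the following property. Let $c\ge1$, $\kappa\ge1$, $\epsilon\le1/C$, $p_0\le1/8$ and $\ell\ge C\log(\kappa c/\epsilon)$. Then there are $n\ge c\ell$ and a class of patterns, with all words of length $\ell$, such that:*

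*(a) all patterns in the class have $p\ge p_0$, the same $\mu$, and banks $q(\mathbf v)=bP_\pi(\mathbf v)$ with $b=1/(\kappa\mu)\ge2^{\ell/2}$;*

*(b) every algorithm that accesses the pattern only through word operations, and satisfies (2.6) throughout the class, uses at least $\kappa\ell c\Lambda/(C\epsilon^2)$ word operations in the worst case.*

For these patterns $\Gamma$ is bounded and the last sentence of Theorem 2 applies. The two bounds thus agree up to a constant, jointly in $\kappa,\ell,c,p_0$ and $\epsilon$.

**Corollary 1.** *Assume the conditions of Lemma 1 of Chan et al. (2008), with $c$ and $\epsilon$ fixed. Then (2.3) holds for some $b$ and some $\kappa=e^{o(m)}$. Given these numbers, the following hold for large $m$.*

*(a) Algorithm C can be executed exactly, at an expected cost of $O(n+\kappa\ell)$ word operations per run. It has ${\rm RE}\le\epsilon$ after $O(1)$ runs if $n\ge c(2\ell-\ell_0)$, and after a number of runs polynomial in $\ell$ otherwise.*

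*(b) The guarantee (2.6) is attained with $e^{o(m)}$ operations in total, even when $n$ is exponential in $m$.*

## 3. WORD PATTERNS OF BIOLOGICAL INTEREST

Below, $D$ is the number of permitted gap lengths, and $\sigma(\mathbf v)$ is the product of the transition probabilities along $\mathbf v$.

### *3.1 Palindromic patterns and inverted repeats*

The words are $\mathbf u\mathbf z\mathbf u'$, where $\mathbf u$ has a fixed length and $\mathbf u'$ is its reverse complement. The bank of Chan et al. draws $\mathbf u$ with probability $\pi(u_1)\sigma(\mathbf u)\sigma(\mathbf u')/\zeta$, where $\zeta$ is computed recursively. It then selects a gap length uniformly and fills the gap from the chain. Hence $q\ge P_\pi/(D\zeta)$ on $\mathcal V$. Considering a single gap length shows that $\mu\ge\alpha\zeta$. We may take $\kappa=D/\alpha$.

### *3.2 Position specific weight matrices*

The words are those of length $\ell$ whose score reaches a threshold. Let the matrix entries be nonnegative integers. A backward recursion over the column, the current letter and the score still required computes $\mu$, and gives a sampler with $q=P_\pi/\mu$ on $\mathcal V$. Its cost is polynomial in $\ell$ and the largest entry. Thus $\kappa=1$ for every attainable threshold.

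### *3.3 Co-occurrences of motifs*

Draw two words independently as in Section 3.2, from motifs with probabilities $\mu_1$ and $\mu_2$, and fill the gap as in Section 3.1. Then $q\ge\alpha P_\pi/(D\mu_1\mu_2)$ on $\mathcal V$ and $\mu\ge\alpha\mu_1\mu_2$. We may take $\kappa=D/\alpha^2$.

For all three families and $n\ge c(2\ell-\ell_0)$, Theorem 2 gives a running time polynomial in $\ell$, $c$, $1/\epsilon$ and the largest matrix entry. No upper bound on $n$ and no smallness of $p$ is needed.

## 4. DISCUSSION

The lower bound holds even when the bank is ideal and the probability $\mu$ of a hit is known. What remains unknown is the extent to which hits form clumps, and this must be learned with relative accuracy about $\epsilon/\sqrt{c\Lambda}$.

The estimator of Theorem 2 need not be exactly unbiased, unlike those of Theorem 1 and Corollary 1(a). We have not determined whether the term $\log Z$ is necessary for common words, nor the optimal cost when $c\ell\le n<c(2\ell-\ell_0)$. The constants have not been optimized, and no numerical comparison is claimed.

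## APPENDIX A: THE WAITING TIME DISTRIBUTION

Under each $P_x$, every value of $s_1$ has probability at least $\alpha$. Hence, for events $A$ determined by $s_1,y_1,s_2,\ldots$,
$$P_x(A)\ge\alpha P_{x'}(A),\qquad x,x'\in\mathcal X\cup\{\pi\}.\tag{A.1}$$
When $P_x\{T\ge t\}>0$, define the hazards $\lambda_x(t,y)=f_x(t,y)/P_x\{T\ge t\}$. Omitting $y$ from $f_x$ or $\lambda_x$ means summing over it.

**Lemma 1.** *(i) If $\ell\le t'\le t$, then $f_x(t',y)\ge\alpha f_x(t,y)$ and $f_\pi(t')\ge f_\pi(t)$. Consequently $F_\pi(h)/(h-\ell+1)$ is nonincreasing for $h\ge\ell$.*

*(ii) $\lambda_x(t)\ge\alpha^3\eta/(2\ell)$ for $t\ge\ell$.*

*(iii) $p(k+g)\le\Gamma p(k)$ for $k\ge n$.*

*Proof.* (i) If $T=t$, the last $t'$ letters form a string whose first hit is at its end. So
$$f_x(t,y)\le\sum_zP_x\{y_{t-t'}=z\}f_z(t',y).$$
Apply (A.1) for the first claim and stationarity for the second. The last claim follows because running averages of a nonincreasing sequence are nonincreasing.

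(ii) Whatever the past, $s_t\cdots s_{t+2\ell-1}$ contains a word with probability at least $\alpha\eta$. By (i),
$$2\ell f_\pi(t)\ge P_\pi\{t\le T<t+2\ell\}\ge\alpha\eta P_\pi\{T\ge t\}.$$
Now apply (A.1) twice.

(iii) Take a path of duration $s>c\ell$. There are $\sum_j(t_j-\ell)^+\ge s-c\ell$ ways of lowering one $t_j$ to a value that is at least $\ell$. By (i), each resulting path has at least $\alpha$ times the probability of the original. A path of duration less than $s$ arises in at most $c$ ways, since the index $j$ determines the original. Hence
$$\alpha(s-c\ell)\{p(s)-p(s-1)\}\le c\,p(s-1).$$
By Bernoulli's inequality, $p(s)/p(s-1)\le\{1+1/(s-c\ell)\}^{c/\alpha}$. The product over $k<s\le k+g$ telescopes to $\{1+g/(k-c\ell+1)\}^{c/\alpha}\le\Gamma$. $\Box$

## APPENDIX B: PROOF OF THEOREM 1

A path of duration at most $n$ is admissible, and an admissible path has duration at most $n+c(w-1)\le n+g$. Given the runs, $\widehat p$ therefore has mean $S(n)$ and variance at most $S(n)S(n+g)/J$. By the choice of $J$, it suffices to prove that $ES(n)=p$ and
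$${\rm Var}\,S(n)\le\epsilon^2p^2/2,\qquad E[S(n)S(n+g)]\le2\Gamma p^2.\tag{B.1}$$

### *B.1 Algorithm C*

Given $i$, the variable $M$ is independent of the recorded pair, and $P\{M=k\}=\binom{k-1}2F^3(1-F)^{k-3}$ with $F=F_x(h_i)$. Summation gives
$$E\frac2{M-1}=F,\qquad E\frac4{(M-1)^2}\le E\frac4{(M-1)(M-2)}=2F^2.$$
Define $i(t)$ by $h_{i(t)-1}<t\le h_{i(t)}$. In one run, the weight recorded at $(t,y)$ has mean $f_x(t,y)$ and second moment at most $2^{i(t)+2}F_x(h_{i(t)})f_x(t,y)$. By independence over $j$, we get $ES(k)=p(k)$. With $\theta_x(t)=2^{i(t)+2}F_x(h_{i(t)})/K$, we also get
$$E[\widehat f_{j,x}(t,y)\widehat f_{j,x'}(t',y')]\le f_x(t,y)\big[f_{x'}(t',y')+\theta_x(t)\mathbf 1_{\{(x',t',y')=(x,t,y)\}}\big].\tag{B.2}$$

We bound $E[S(n)S(k)]$ for $k\ge n$ by fixing one path and removing its influence on a second path one step at a time. The second-moment argument of Vatsa and Eiers (2026) has the same outline.

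Fix a path $(x_0,t_1,\ldots,x_c)$ of duration at most $n$. For $A\subseteq\{1,\ldots,c\}$, let $m_A(k)$ be the sum (2.1) over a second, primed, path, with the $j$th factor replaced for each $j\in A$ by
$$\theta_{x_{j-1}}(t_j)\mathbf 1_{\{(x'_{j-1},t'_j,x'_j)=(x_{j-1},t_j,x_j)\}}.$$
By (B.2), $E[S(n)S(k)]$ is at most $p$ times the maximum of $\sum_Am_A(k)$ over the fixed path.

We first note that
$$F_x(h_{i(t)})\le2\alpha^{-1}F_x(t+g)\quad\text{for }t\ge\ell_0.\tag{B.3}$$
If $i(t)=0$, this holds because $g\ge2(a-1)$ and $a-1\ge\ell-\ell_0$, so that $t+g\ge h_0$. If $i=i(t)\ge1$, the intervals $[\ell,h_{i-1}]$ and $(h_{i-1},h_i]$ contain equally many integers. Lemma 1(i) then gives $F_x(h_i)\le(1+\alpha^{-1})F_x(h_{i-1})$.

Let $\phi_j(x,s)$ be the probability under $P_x$ that $c-j$ successive waiting times have sum at most $s$. Restrict the first waiting time in $\phi_{j-1}$ to be at most $t+g$. By (A.1),
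$$\phi_{j-1}(x,s+g)\ge\alpha F_x(t+g)\,\phi_j(y,s-t)\quad\text{for every }y.$$
Together with (B.3), this gives
$$\theta_{x_{j-1}}(t_j)\,\phi_j(x_j,s-t_j)\le e_j\,\phi_{j-1}(x_{j-1},s+g),\qquad e_j=\frac{2^{i(t_j)+3}}{\alpha^2K}.$$
Take $j=\max A$ and sum over the first $j-1$ steps of the second path. We obtain $m_A(k)\le e_jm_{A\setminus\{j\}}(k+g)$. By induction and Lemma 1(iii),
$$m_A(k)\le p(k)\prod_{j\in A}\Gamma e_j.$$

Since $2^{i(t)}\le1+2(t-\ell_0)/a$ and $ca>n-c\ell_0$, we have $\sum_j2^{i(t_j)}\le3c$. Therefore
$$E[S(n)S(k)]\le p\,p(k)\exp\{24\Gamma c/(\alpha^2K)\}.$$
The cases $k=n$ and $k=n+g$ give (B.1).

### *B.2 Algorithm D*

Clearly $ES(k)=p(k)$. In a path of duration at most $n$, at least half of the $t_j$ are at most $\ell_0+g$. Hence $e^{-c}\le p\le2^c\max_xF_x(\ell_0+g)^{c/2}$. Since $4e^2<30$, it follows from (A.1) and $\sigma_1\ge\alpha$ that
$$P_x\{T\le\ell_0+g,\ y_T=y\}\ge\alpha^2/30\quad\text{for all }x,y.\tag{B.4}$$

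Fix $k\ge n$ and $(j,x)$. Let $E'$ and ${\rm Var}'$ be conditional on all records except those for $(j,x)$. We can write
$$S(k)=\sum_{t,y}\widehat f_{j,x}(t,y)G(t,y)+\text{terms not involving }\widehat f_{j,x}.$$
Here $G(t,y)$ is the total mass, with the $j$th factor omitted, of the paths of duration at most $k$ that have $(x_{j-1},t_j,x_j)=(x,t,y)$. It is fixed by the conditioning and is nonincreasing in $t$. Let $v$ and $\widehat v$ be the variances of $G$ under $f_x$ and $\widehat f_{j,x}$. Then ${\rm Var}'S(k)=v/K$.

Let $G^*=G(\ell_0,y^*)$ be the maximum of $G$ over $t\ge\ell_0$ and all $y$. Put $B=\{(t,y^*):t\le\ell_0+g\}$. Retaining only paths that pass through $x$ and then $B$ at step $j$ gives
$$G^*\widehat f_{j,x}(B)\le S(k+g).\tag{B.5}$$

Define
$$H_{j,x}=\sum\widehat f_{j,x}\,G\log\Big(G\Big/\sum\widehat f_{j,x}G\Big),$$
with terms of zero mass omitted. Since $(u\log u)''\ge1/G^*$ on $(0,G^*]$, we have $\widehat v\le2G^*H_{j,x}$.

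If $z_1,\ldots,z_K$ are the records for $(j,x)$, then
$$\widehat v\,\widehat f_{j,x}(B)=K^{-3}\sum_{r,r',r''}\tfrac12\{G(z_r)-G(z_{r'})\}^2\mathbf 1_B(z_{r''}).$$
For $K\ge3$, the terms with distinct indices contribute at least $\frac29vf_x(B)$ to the conditional mean. By (B.4) and (B.5),
$$v\le270\alpha^{-2}E'[S(k+g)H_{j,x}].\tag{B.6}$$

Next we use an entropy argument of the kind in Csiszár (1984). The masses define a Markov law $\widehat P$ on paths. Suppose $S(k)>0$, and let $Q$ be $\widehat P$ conditioned on duration at most $k$. Its relative entropy with respect to $\widehat P$ is $\log(1/S(k))$. The quantity $\sum_xH_{j,x}/S(k)$ is the $Q$-average relative entropy of the $Q$-law of $(t_j,x_j)$ given $x_{j-1}$, with respect to $\widehat f_{j,x_{j-1}}$. By convexity, conditioning on the whole past can only increase this average. The chain rule therefore gives
$$\sum_{j,x}H_{j,x}\le S(k)\log\frac1{S(k)}\le S(k)\log\frac1{p(k)}+p(k).\tag{B.7}$$
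This also holds when $S(k)=0$.

The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013) bounds the variance of a function of independent groups of variables by the sum of its expected conditional variances, each given all other groups. Let
$$R=\sup_{k\ge n}E[S(k)^2]/p(k)^2.$$
Since $S(k)\le1$, we have $1\le R\le1/p$. By (B.6), (B.7), the Cauchy–Schwarz inequality and Lemma 1(iii),
$${\rm Var}\,S(k)\le\xi R\,p(k)^2,\qquad\xi=\frac{270\,\Gamma\log(e/p)}{\alpha^2K}.$$
Taking the supremum over $k$ gives $R-1\le\xi R$. If $\xi\le\epsilon^2/4$, then $R\le1+\epsilon^2/3$, and (B.1) follows. $\Box$

## APPENDIX C: THE COST OF WORD INSERTION

### *C.1 A single call*

We use a special case of Theorem 1 of Huber (2016). From independent flips of a coin with unknown probability $\theta\le1/4$, a flip with probability $2\theta$ can be produced using at most 38 flips on average.

For step 3 of Algorithm E take $\theta=P_x\{T<t'\}$, a coin that costs $CL$ word operations to flip. Select $k\ge0$ with probability $2^{-k-1}$, and continue if $k$ independent flips with probability $2\theta$ all succeed. The probability of continuing is $\sum_k2^{-k-1}(2\theta)^k=1/\{2(1-\theta)\}$, as required.

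**Lemma 2.** *Let $h_0\le h\le\infty$.*

*(i) Direct simulation executes the call $(x,h)$ with at most $C\ell/\eta$ word operations on average.*

*(ii) Under the conditions of Section 2.4, Algorithm E, on reaching position $t$, stops there and returns $y$ with probability $\lambda_x(\min(t,L),y)$. It uses at most $C(\kappa\ell+L)$ word operations on average.*

*Proof.* Put $h'=\min(h,2\ell)$. Divide each trial into an early part, consisting of positions $1,\ldots,h'$, and single later positions. Suppose that each part, once reached, has expected cost at most $\rho$ times the probability of stopping in it. Summing over the parts then shows that the expected total cost is at most $\rho$.

(i) The early part costs at most $C(h'-\ell_0+1)\le C(h'-\ell+1)$, since $h'-\ell+1>\ell-\ell_0$. By (A.1) and Lemma 1(i), its stopping probability is at least $\alpha\eta(h'-\ell+1)/(\ell+1)$. A later position costs at most $C$, and Lemma 1(ii) applies to it.

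(ii) A string with a hit at its end $t'$ has a unique shortest word there. Step 1, followed by a complete leftward extension, therefore produces such a string $\mathbf s$ with probability $bP_\pi(\mathbf s)$. Hence steps 1 and 2 are passed, with final letter $y$, with probability $\alpha bf_x(t',y)$. Multiplying by $2/(\alpha b)$ and by the probability in step 3 gives $\lambda_x(t',y)$.

Step 3 succeeds with probability at least $1/2$, so its total expected cost is at most $CL$. At a selected position, step 2 tests position $r$ with probability $b\,w_r(t')$, where
$$w_r(t')=P_\pi\{\text{the first hit after }r\text{ is at }t'\}.$$
Apart from step 3, the expected cost of a position is thus at most $C\{b^{-1}+\sum_{r<t'}w_r(t')\}$.

For the early part, use $\sum_{t\le h'}w_r(t)\le F_\pi(h')$ and $b^{-1}\le\kappa\mu\le\kappa F_\pi(h')$. Its expected cost is at most $C\kappa\ell F_\pi(h')$, and its stopping probability is $F_x(h')\ge\alpha F_\pi(h')$.

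For a later position we have $t'\ge2\ell$, and we argue as in the recurrence formula of Kac (1947). By stationarity, $w_r(t')=w_\ell(t'-r+\ell)$ for $r\ge\ell$, so these terms sum to at most $F_\pi(L)$. Since $w_r(t')$ is nondecreasing in $r$, the terms with $r<\ell$ sum to no more than this. Also $F_\pi(L)\le L\eta/\ell$ and $b^{-1}\le\kappa\eta$. The expected cost is therefore at most $C\eta(\kappa+L/\ell)$, and Lemma 1(ii) completes the proof. $\Box$

### *C.2 Convergence of the hazard*

The next proof treats rare hits as a small perturbation of a transition operator, a standard device; see Keller and Liverani (2009).

**Lemma 3.** *There are $\eta_0\in(0,1/2)$ and $\omega>0$, depending only on $\alpha$, with the following property. Let $\eta\le\eta_0$ and $L=(2d+1)\ell+1$ with $d\ge1$, and assume the conditions of Section 2.4. Then Algorithm E can be coupled with an exact call so that their outputs differ with probability at most $\delta=8\alpha^{-4}\ell\eta^{\omega d-1}$.*

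*Proof.* We work in $L^2(\mathcal X^\ell,P_\pi)$. For $r\ge\ell$, let $u_r$ be the density of $s_{r-\ell+1}\cdots s_r$ under $P_x$ given $T>r$. Then $u_{r+2\ell}=\Phi(u_r)$, where $\Phi(u)=Qu/\langle1,Qu\rangle$ and the operator $Q$ has kernel
$$k(\mathbf v,\mathbf w)=\frac{P_\pi\{s_{2\ell+1}\cdots s_{3\ell}=\mathbf w,\ \text{no hit in }(\ell,3\ell]\mid s_1\cdots s_\ell=\mathbf v\}}{P_\pi(\mathbf w)}.$$

Let $k_0$ be the same kernel without the restriction on hits. Doeblin's coupling gives $|k_0-1|\le(1-\alpha)^\ell/\alpha$. Also $0\le k_0-k\le1/\alpha$, and $k_0-k$ has mean at most $2\eta$ under $P_\pi\times P_\pi$. The operator $\mathcal E$ with kernel $k-1$ thus has Hilbert–Schmidt norm at most
$$\gamma=(1-\alpha)^\ell/\alpha+\sqrt{2\eta/\alpha}.$$
Because $\eta\ge\alpha^\ell$, we can choose $\omega$ and $\eta_0\le\alpha/4$ so that $\eta\le\eta_0$ implies $8\gamma\le\eta^\omega$ and $\gamma\le\alpha/4$.

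Let $\mathcal U$ be the set of densities of norm at most $2/\alpha$. For $u\in\mathcal U$ we have $Qu=1+\mathcal Eu$ with $\|\mathcal Eu\|\le1/2$. So $\langle1,Qu\rangle\ge1/2$ and $\|\Phi(u)\|\le3$, and $\Phi$ maps $\mathcal U$ into itself. For $u,u'\in\mathcal U$,
$$\Phi(u)-\Phi(u')=\frac{\mathcal E(u-u')-\Phi(u')\langle1,\mathcal E(u-u')\rangle}{\langle1,Qu\rangle},$$
which has norm at most $8\gamma\|u-u'\|$.

For $\ell\le r<3\ell$ we have $P_x\{T\le r\}\le2\eta/\alpha\le1/2$, so $u_r\le2/\alpha$ by (A.1). Hence every $u_r$ lies in $\mathcal U$, and $\|u_r-u_{L-1}\|\le4\alpha^{-1}\eta^{\omega d}$ for $r\ge L-1$.

For $t>\ell$ we can write $\lambda_x(t,y)=\langle u_{t-1},\varphi_y\rangle$, where the functions $\varphi_y\ge0$ do not depend on $t$ and $\sum_y\varphi_y\le1$. By Lemma 1(ii),
$$\sum_y|\lambda_x(t,y)-\lambda_x(L,y)|\le4\alpha^{-1}\eta^{\omega d}\le\delta\lambda_x(t)\quad\text{for }t\ge L.$$
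Couple the two procedures position by position. The probability that they first differ at a given position is at most $\delta$ times the probability that the exact call stops there. Sum over positions. $\Box$

### *C.3 Proof of Theorem 2*

Use Algorithm D if $\log(e/p_0)\le c$, and Algorithm C otherwise. Apply Theorem 1 with $\epsilon/4$ in place of $\epsilon$, so that $K\le C\Gamma\Lambda/\epsilon^2$. With exact calls, Chebyshev's inequality bounds the failure probability by $1/16$. The arithmetic was counted in Section 2.3.

There are at most $CcK$ calls, and $\ell cK\le CZ^2$. If they are executed by Algorithm E with $L=(2d+1)\ell+1$, the total coupling error in Lemma 3 is at most $CZ^2\eta^{\omega d-1}$. Since $P_x\{T<L\}\le2d\eta/\alpha$, that lemma applies whenever $b\ge2/\alpha$ and
$$\eta\le\eta_1:=\min\{\eta_0,\alpha/(8d)\}.$$
We distinguish three cases.

1. If $b\ge C_1Z^2$ for a large constant $C_1$, then $\eta\le2\ell/b\le2/(C_1Z)$. Use Algorithm E with $d=\lceil3/\omega\rceil$. Then $\eta\le\eta_1$, the coupling error is at most $0.01$, and a call costs at most $C\kappa\ell$ on average.

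2. If $b<2/\alpha$, use direct simulation. A call costs at most $C\ell/\mu\le C\kappa b\ell\le C\kappa\ell$ on average.

3. Otherwise take $d=\lceil C\log(2Z)\rceil$, so that the coupling error is at most $0.01$ when $\eta\le\eta_1$. First scan $\lceil5/\eta_1\rceil$ independent stationary strings of length $2\ell$, at cost $Cd\ell$. Use direct simulation if any of them contains a word, and Algorithm E if none does.

In the third case, direct simulation is chosen with probability at most $Cd\eta$. It therefore contributes at most $Cd\ell$ to the expected cost per call. If $\eta\le\eta_1$, Algorithm E contributes at most $C(\kappa+d)\ell$. If $\eta>\eta_1$, Algorithm E is chosen with probability at most $e^{-5}<0.01$, and we count this as a failure.

Outside this failure event, the expected cost in every case has the order stated in the theorem. Abort when the cost reaches 100 times this bound. The total failure probability is at most $1/16+0.03<1/4$. $\Box$

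### *C.4 Proof of Corollary 1*

The conditions of Chan et al. include $\ell=e^{o(m)}$, exponential decay of $p$, and $\beta_{\min}\sum_{\mathcal V}\sigma(\mathbf v)=e^{o(m)}$, where $\beta_{\min}=\min_{\mathcal V}q(\mathbf v)/\sigma(\mathbf v)$. Take $b=\beta_{\min}$. Considering the most probable word length gives $\mu\ge\alpha\ell^{-1}\sum_{\mathcal V}\sigma(\mathbf v)$, so we may take $\kappa=e^{o(m)}$. Part (b) now follows from Theorem 2 and (2.2).

For part (a), note that $p\ge\{\alpha F_\pi(\lfloor n/c\rfloor)\}^c\ge(\alpha\mu)^c$. Hence $b\ge1/(\kappa\mu)\to\infty$. By (A.1) and Lemma 1(i),
$$F_x(2n)\le4c\ell\alpha^{-1}F_\pi(\lfloor n/c\rfloor)\le4c\ell\alpha^{-2}p^{1/c}\to0.$$
Calls with $h_{i-1}\ge n$ contribute no admissible mass and can be skipped. All other calls have $h_i\le2n$. By Lemma 2(ii), Algorithm E with $L=2n$ executes them exactly, at expected cost $C(\kappa\ell+n)$ each. Apply Theorem 1(a) and (2.2). $\Box$

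## APPENDIX D: PROOF OF THEOREM 3

We construct two classes of patterns that have the same $\mu$ but differ in the amount of clumping.

### *D.1 The patterns*

Let $m=\lfloor\ell/2\rfloor+1$ and $k=\ell-m+1$. A *codeword* is the letter $\mathtt A$ followed by $m-1$ letters other than $\mathtt A$. Occurrences of codewords cannot overlap, so a string of length $\ell$ contains at most one.

Choose disjoint sets $\mathcal S_1$ and $\mathcal S_2$ of codewords, called *seeds* of types 1 and 2. The pattern consists of the strings of length $\ell$ that contain a seed of type 1 or end with a seed of type 2. Then $\mu=(k|\mathcal S_1|+|\mathcal S_2|)4^{-m}$. The bank returns a uniform word of the pattern with probability $1/\kappa$, and a blank otherwise.

Put
$$x=\tfrac14\sqrt{c\Lambda},\qquad\Delta=1/\lfloor x/(100\epsilon)\rfloor,\qquad B=\lceil\kappa\ell c^2/\epsilon^2\rceil,\qquad r=100B^2,\qquad M_0=(k-1)r/\Delta.$$
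For small $\epsilon$ we have $100\epsilon\le x\Delta\le200\epsilon$ and $c\Delta\le x$. In class 0 the two seed sets have sizes $(M_0,M_0)$. In class 1 they have sizes $(M_0-r,M_0+kr)$.

Both classes have $\mu=(k+1)M_04^{-m}$. The total probabilities of the seeds are
$$\nu_0=2M_04^{-m},\qquad\nu_1=\nu_0(1+\Delta/2).$$
If the constant in the assumption on $\ell$ is large enough, then $\kappa\ell M_0\le2^{\ell/10}$. In particular $b=1/(\kappa\mu)\ge2^{\ell/2}$.

### *D.2 The p-values are separated*

Let $T'$ be the waiting time for a seed, when the seeds have total probability $\nu$. For $t\ge m$, the absence of overlaps gives $P\{T'=t\}=\nu P\{T'>t-m\}$. By induction on $t\ge m$, the hazard of $T'$ lies between $\nu$ and $\nu/(1-2m\nu)\le2\nu$. Thus, for a standard exponential variable $X$, the variable $T'$ lies stochastically between $(1-3m\nu)X/\nu$ and $m+X/\nu$.

Every word contains a seed, and every string of length $\ell$ that ends with a seed is a word. So $T$ lies stochastically between $T'$ and $\ell-m+T'$. Successive waiting times are independent. With $\Psi(z)=P\{\mathrm{Poisson}(z)\ge c\}$, it follows that
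$$\Psi\big((n-c\ell)\nu\big)\le p\le\Psi\big(n\nu/(1-3m\nu)\big).$$

Take $z_0=c-x\ge3c/4$ and $n=c\ell+\lceil z_0/\nu_0\rceil$. Since $\ell\nu_0/\Delta$ is exponentially small in $\ell$,
$$\Psi(z_0)\le p\le\Psi\big(z_0(1+\Delta/4)\big)\ \text{ in class 0},\qquad p\ge\Psi\big(z_0(1+\Delta/2)\big)\ \text{ in class 1}.\tag{D.1}$$

The relative entropy of Poisson$(c)$ with respect to Poisson$(z_0)$ is at most $x^2/z_0\le\Lambda/12$. The former law has median $c$, so restricting to the event $[c,\infty)$ and its complement shows that this entropy is at least $\frac12\log(1/\Psi(z_0))-\log2$. As $p_0\le1/8$,
$$\Psi(z_0)\ge\tfrac14e^{-\Lambda/6}\ge\tfrac14(p_0/e)^{1/6}\ge p_0.$$
This proves part (a).

For $z\le c$, comparison of the Poisson tail with a geometric series gives
$$\frac{d\log\Psi(z)}{d\log z}=\frac{c\,P\{\mathrm{Poisson}(z)=c\}}{\Psi(z)}\ge c\Big(1-\frac z{c+1}\Big)\ge c-z.$$
This is at least $x/2$ for $z\le z_0(1+\Delta/2)$. The lower bound for class 1 in (D.1) therefore exceeds the upper bound for class 0 by a factor of at least $e^{x\Delta/12}\ge e^{8\epsilon}$. Hence an algorithm satisfying (2.6) identifies the class with probability at least $3/4$.

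### *D.3 The classes are hard to distinguish*

Suppose that the algorithm uses at most $B'$ word operations. We may assume $B'\le B$. Within each class, choose the seed sets uniformly at random. After each draw or test, tell the algorithm whether the codeword involved, if any, is a seed, and of which type. This determines the answer to the test.

Compare this with an idealized experiment. There, a tested codeword not seen before is never a seed. A draw has the correct probabilities of being a blank, of type 1 or of type 2, but its seed is uniform among the codewords not seen before.

By symmetry, the two experiments can be coupled until a draw repeats a seed or a test discovers a new one. Each seed is drawn with probability at most $1/M_0$. The probability of a discrepancy is therefore at most
$$\frac{B^2}{M_0}+\frac{3M_0B}{3^{m-1}-B}\le0.05.$$

In the idealized experiment, the class enters only through the independent types of the draws. In class 0, a blank, type 1 and type 2 have probabilities $1-1/\kappa$, $k\rho$ and $\rho$, where $\rho=1/\{\kappa(k+1)\}$. In class 1, an amount $\rho kr/M_0\le2\rho\Delta$ is moved from type 1 to type 2. The relative entropy per draw is at most the chi-square divergence, which is at most $8\rho\Delta^2$.

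Identifying the class with probability $3/4$ requires total variation distance at least $1/2$ in the real experiment, and hence at least $0.4$ in the idealized one. Pinsker's inequality gives $4B'\rho\Delta^2\ge0.16$. Since $k\ge\ell/2$ and $\Delta\le800\epsilon/\sqrt{c\Lambda}$, we conclude that $B'\ge\kappa\ell c\Lambda/(C\epsilon^2)$. $\Box$
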